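# Which Higher-Order MRFs Admit Transductive Inference? An Approximability Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies how well a binary labeling and a kernel classifier can be optimized jointly under a higher-order MRF prior. We allow any finite family of nonnegative clique potentials with minimum zero, together with arbitrary nonnegative unaries. For the squared loss there are exactly three cases, determined by the ground states of the potentials. In the first two, a polynomial-time algorithm obtains a fraction $2/\pi-\varepsilon$ of the classifier gain of any labeling, at $O(\log n)$ or $O(\log^2 n)$ times its MRF energy, respectively. Unless NP has randomized quasi-polynomial-time algorithms, the constant $2/\pi$ and both exponents are optimal, and every other family loses a factor $2^{(\log n)^{1-\varepsilon}}$. The squared logarithm is needed already for a Potts chain, and the third case includes submodular priors. The classification extends to the hinge and logistic losses under strong regularization.

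## 1. Introduction

Many labeling tasks in computer vision are solved by MAP inference in a Markov random field (MRF). For $n$ vertices and two labels, one minimizes

$$E(y)=\sum_{i=1}^n E_i(y_i)+\sum_{C\in\mathcal C}E_C(y_C),\qquad y\in\{\pm1\}^n. \tag{1}$$

The unaries usually come from a classifier trained in advance. Laude et al. [18] proposed to train it during inference. For two labels, their model [18, Eq. (5)] minimizes

$$F(y,w)=\sum_{i=1}^n\ell\big(y_i\langle w,x_i\rangle\big)+\nu\|w\|^2+E(y) \tag{2}$$

over the labeling $y$ and the classifier $w$. Here $\nu>0$, and the features $x_i$ are the rows of a matrix $X$, given through the kernel matrix $K=XX^\top$.

Their discrete-continuous ADMM compares well with alternating minimization and with a semidefinite relaxation in experiments. Its analysis concerns critical points and does not bound the energy reached. For fixed unaries, much is known about which potentials allow global guarantees [14, 17]. We answer the same question for a variable classifier.

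### 1.1. Contributions

We consider the squared loss $(1-t)^2$, the hinge loss $\max(0,1-t)$ and the logistic loss $\ln(1+e^{-t})$. They satisfy

$$\ell(0)-at\le \ell(t)\le\ell(0)-at+bt^2 \tag{3}$$

with $(a,b)=(2,1)$, $(1,\frac14)$ and $(\frac12,\frac18)$, respectively. Put $\theta=1$ for the squared loss and $\theta=\nu/(\nu+b\|K\|)$ for the other two.

The *gain* of a labeling measures how much training improves on the zero classifier:

$$G(y)=n\ell(0)-\min_w\Big[\sum_i\ell\big(y_i\langle w,x_i\rangle\big)+\nu\|w\|^2\Big].$$

Problem (2) amounts to maximizing $G-E$. As is usual for such differences [22], we give each term its own factor. We call $n\ell(0)-F(y,w)$ the *value* of $(y,w)$.

**Definition 1.** Let $0<\alpha\le1\le D$, possibly depending on $n$. An *$(\alpha,D)$-approximation* is a randomized algorithm whose output has expected value at least

$$\max_y\,\big[\alpha\, G(y)-D\,E(y)\big]-\eta .$$

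It runs in time polynomial in the input size and $\log(1/\eta)$.

A *potential* is a function $\phi:\{\pm1\}^r\to\mathbb Q_{\ge0}$ with minimum zero. Its *ground states* form the relation $\phi^{-1}(0)$. An energy *over* a set $\Gamma$ of potentials has arbitrary nonnegative unaries, and each $E_C$ is a nonnegative multiple of a member of $\Gamma$. All data are rational.

**Definition 2.** A nonempty relation is *Potts-like* if it is the solution set of equations of the forms $y_i=\pm1$ and $y_i=\pm y_j$. It is *separable* if the first form suffices. A potential has either property if its ground states do.

**Theorem 1.** *Fix a finite set $\Gamma$ of potentials, one of the three losses, and $\varepsilon\in(0,\frac12)$. For the negative statements, assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$. Problem (2) over $\Gamma$ falls into exactly one of three cases.*

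| Case | Potentials in $\Gamma$ | Achievable with $\alpha=(\frac2\pi-\varepsilon)\theta$ | Not achievable |
|---|---|---|---|
| I | all separable | $D=O(\varepsilon^{-2}\log n)$ | $D/\alpha\le(\log n)^{1-\varepsilon}$ |
| II | all Potts-like, not all separable | $D=O(\varepsilon^{-2}\log^2 n)$ | $D/\alpha\le(\log n)^{2-\varepsilon}$ |
| III | not all Potts-like | – | $D/\alpha\le2^{(\log n)^{1-\varepsilon}}$ |

*No constant $\alpha>2/\pi$ is achievable, whatever $D$ is. The implied constants depend only on $\Gamma$. The negative statements hold already for instances with $\nu\ge b\|K\|$, on which $\theta\ge\frac12$.*

The main points are the following.

- We obtain a global guarantee for (2) that is independent of the feature dimension and the graph. It covers scribbles, must-link and cannot-link terms, and $P^n$ Potts cliques [16] of unbounded size.
- The lower bound in Case II holds for a single path with equal Potts weights and no unaries.
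- Submodularity does not suffice once the classifier is variable. The ordering potential $[\![y_i<y_j]\!]$, which underlies star-shape priors [23], can be minimized by graph cuts but lies in Case III.
- The tight exponents come from a parallel repetition lemma for linear maps (Lemma 4), which keeps exact completeness at soundness $2^{-\Omega(k)}$ and size $m^{O(k)}$.

### 1.2. Related work

Joint optimization of a segmentation and histogram appearance models is NP-hard [24]. Karnin et al. [13] studied the complexity of maximum margin clustering without a prior. Semidefinite relaxations for learning with unknown labels appear in [4, 12], and we eliminate the classifier as in [4].

For $E=0$ and the squared loss, (2) is the positive semidefinite Grothendieck problem. Nesterov [20] gave a $2/\pi$-approximation, and Briët, Regev and Saket [7] proved it optimal. Closest to Case I is the $O(\log^2 n)$-approximation of Bhaskara et al. [6] for a positive semidefinite ratio objective over $\{-1,0,1\}^n$, which also splits a solution into scales.

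For $K=0$, the problem is Boolean constraint minimization, classified by Khanna et al. [14]. Our boundary differs from theirs. Lemma 3 is an elementary fact of the kind used in such classifications.

Our rounding uses the random partitions of [8, 10]. Embeddings for sparsest cut [2] preserve distances pair by pair. We need instead to dominate a whole Gram matrix in the semidefinite order.

Our lower bounds follow the plan of [7, 11], which separates coordinate vectors from spread vectors using Khot's smooth label cover [15]. Those reductions require more smoothness as the soundness decreases, and the instances become too large for our purpose. We keep the smoothness constant, invert the local collision matrix, and only then take tensor powers. The operator view of games is from Dinur and Steurer [9]. Lemma 5 was suggested by Lépingle's inequality [19], and the parity case uses the reduction of Arora et al. [1].

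## 2. Multiscale Semidefinite Rounding

Hyperplane rounding preserves the gain, but it cuts an edge of relaxed length $d$ with probability of order $\sqrt d$. We therefore apply it to the increments of a hierarchical clustering, at one randomly chosen scale.

### 2.1. Elimination of the classifier

Define

$$H=\tfrac{a^2}{4}K(bK+\nu I)^{-1},\qquad w_y=\tfrac a2X^\top(bK+\nu I)^{-1}y .$$

**Lemma 1.** *The value of $(y,w_y)$ is at least $y^\top Hy-E(y)$, and $y^\top Hy\ge\theta\,G(y)$. Moreover,*

$$\frac{\nu}{\nu+b\|K\|}\cdot\frac{a^2}{4\nu}\,y^\top Ky\;\le\; G(y)\;\le\;\frac{a^2}{4\nu}\,y^\top Ky. \tag{4}$$

### 2.2. Relaxation and rounding

Add an *anchor* vertex $0$ with label $y_0=1$, and pad $H$ with zeros. Each vertex $i$ has two formal *literals* $+i$ and $-i$, with $y_{\pm i}=\pm y_i$. A *signed Potts energy* has the form

$$E(y)=\sum_C c_C\,[\![\,y\text{ is not constant on }C\,]\!], \tag{5}$$

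where each $C$ is a set of literals and $c_C\ge0$. Unaries correspond to the sets $\{+0,+i\}$ and $\{+0,-i\}$.

**Relaxation.** Let $\mathcal M$ be the set of Gram matrices $Y$ of unit vectors $\mathbf v_0,\dots,\mathbf v_n$ for which

$$d(p,q)=\tfrac14\|\mathbf v_p-\mathbf v_q\|^2,\qquad \mathbf v_{\pm i}=\pm\mathbf v_i,$$

satisfies the triangle inequality on literals. It contains every $yy^\top$. Put

$$\Lambda=4\log_2(n+1)+8,\qquad \alpha_0=\frac2\pi\cdot\frac{1-\varepsilon}{1+\varepsilon},\qquad D_C=\frac{96\,\Lambda\, h_C}{\varepsilon^2}.$$

Here $h_C=1$ if $C$ contains a literal of the anchor, and $h_C=2+\ln n$ otherwise. We solve the semidefinite program

$$\max_{Y\in\mathcal M}\ \alpha_0\langle H,Y\rangle-\sum_C c_C\,D_C\operatorname{diam}_d(C). \tag{6}$$

**Clustering.** Let $\Delta_k=\varepsilon^22^{-k}/\Lambda$ and $R_k=\Delta_k/24$ for $0\le k\le k_{\max}$, where $R_{k_{\max}}$ is smaller than every positive distance. Draw one $\rho$ uniformly from $(\frac12,1]$ and set $r_k=\rho R_k$. Order the vertices with the anchor first and the others uniformly at random.

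For a literal $p$, find the first vertex that has a literal within distance $r_k$ of $p$, and call that literal $c_k(p)$. It is unique because opposite literals have distance one. We have $c_k(-p)=-c_k(p)$ and $\mathbf v_{c_{k_{\max}}(p)}=\mathbf v_p$.

**Level vectors.** At level $0$, let $\hat{\mathbf v}^0_p=\mathbf v_{c_0(p)}$. At level $k\ge1$, the *cell* of $p$ is the pair $c=(c_k(p),c_{k-1}(p))$. Its increment $\mathbf u_c=\mathbf v_{c_k(p)}-\mathbf v_{c_{k-1}(p)}$ satisfies

$$\|\mathbf u_c\|^2\le4(r_k+r_{k-1})\le\Delta_k/2 .$$

For each pair of opposite cells, take a new unit vector $\mathbf e_c=-\mathbf e_{-c}$ orthogonal to all previous vectors. Define the unit vector

$$\hat{\mathbf v}^k_p=\frac{\mathbf u_c}{\sqrt{\Delta_k}}+\sqrt{1-\frac{\|\mathbf u_c\|^2}{\Delta_k}}\;\mathbf e_c .$$

> **Algorithm 1: Multiscale rounding**
>
> 1. Solve (6) and draw the clustering.
> 2. Choose level $k\in\{1,\dots,k_{\max}\}$ with probability $\varepsilon2^{-k}$, and level $0$ otherwise.
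> 3. Draw a standard Gaussian vector $\mathbf g$ and set $y_i=\operatorname{sign}\langle\mathbf g,\hat{\mathbf v}^k_{+i}\rangle$.
> 4. Multiply $y$ by $y_0$ and return $(y,w_y)$.

A feasible rational $Y$ within $\eta/2$ of the optimum can be found in polynomial time, so $k_{\max}$ is polynomial too. As usual, the error from sampling at finite precision is absorbed in $\eta$.

## 3. Approximability analysis

We first state the guarantee for Algorithm 1 and then the lower bounds. All proofs are in Appendix A.

**Lemma 2.** *For every $Y\in\mathcal M$, the rounded labeling satisfies*

1. $\mathbb E\,yy^\top\succeq\alpha_0Y$;
2. $\Pr[y\text{ is not constant on }C]\le D_C\operatorname{diam}_d(C)$ *for every set $C$ of literals.*

**Proposition 1.** *For signed Potts energies with cliques of any size, Algorithm 1 is an $(\alpha_0\theta,\,O(\varepsilon^{-2}\log^2n))$-approximation. For unary energies, the second factor is $O(\varepsilon^{-2}\log n)$.*

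For the lower bounds, we reduce an arbitrary potential to a short list. A *minor* of a relation is a nonempty relation obtained by fixing some coordinates and projecting others away.

**Lemma 3.** *A Potts-like relation that is not separable has $\{y_1=y_2\}$ or $\{y_1\ne y_2\}$ as a minor. A nonempty relation that is not Potts-like has as a minor either a binary relation with exactly three elements or a ternary parity $\{y_1y_2y_3=\sigma\}$.*

The next lemma is the source of the tight exponents. Below, $\mathbb E_u$ is the uniform average over $U$.

**Lemma 4.** *There are constants $J\in\mathbb N$ and $\tau\in(0,1)$ with the following property. Given a 3-CNF formula of size $m$ and $k\ge1$, one can construct in time $m^{O(k)}$ a finite set $U$, a Euclidean space $W$, and linear maps $f_u:W\to\mathbb R^{7^{Jk}}$ for $u\in U$, such that:*

1. $\mathbb E_u\|f_u(w)\|_2^2\le\|w\|^2$ *for all $w$.*
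2. *If the formula is satisfiable, some $w$ with $\|w\|^2=2$ makes every $f_u(w)$ a standard basis vector.*
3. *Otherwise, $\mathbb E_u\|f_u(w)\|_\infty\le\tau^k\|w\|$ for all $w$.*

*The maps and the inner product of $W$ have rational matrices.*

We turn these vectors into signals with $L=\Theta(k)$ scales. Let $N$ be the least power of two with $N\ge7^{Jk}$, and pad $f_u$ with zeros. Let $M=2^L$ be the largest power of two with $M\le\min(2^k,\tau^{-k/2})$.

Let $\Omega$ be the set of polynomials of degree at most three over the field with $2N$ elements, and identify that field with $\{\pm1\}\times[N]$. Evaluating a uniform $\omega\in\Omega$ at $N/2$ fixed points gives uniform, four-wise independent *samples* $(\sigma,\iota)$. Assign $N/(2M)$ of them to each of the *sites* $1,\dots,M$.

Level $j\in\{0,\dots,L-1\}$ consists of the $2^j$ dyadic intervals of $M2^{-j}$ sites. For such an interval $I$, define the linear function of $w$

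$$\xi_{u,\omega}(I)=\sum_{(\sigma,\iota)\text{ at a site in }I}\sigma\, f_u(w)_\iota .$$

We call $(u,\omega)$ a *piece* and write $P=|U||\Omega|$ for the number of pieces.

**Lemma 5.** *These signals have two properties.*

1. *Let the formula be satisfiable and $w$ be as in Lemma 4. There are disjoint sets of pieces $\mathcal P_1,\dots,\mathcal P_M$, each of size at least $P/(8M)$, such that $\xi_{u,\omega}(I)=[\![t\in I]\!]$ on $\mathcal P_t$.*
2. *Let the formula be unsatisfiable and $\|w\|\le1$. In each piece, select at most $\mu_{u,\omega}\le M$ intervals on every level. If $\mu$ is the average of the $\mu_{u,\omega}$, then*
$$\frac1P\sum_{(u,\omega,I)\text{ selected}}|\xi_{u,\omega}(I)|\le10(\sqrt\mu+1).$$

Thus all $L$ scales add up for a satisfiable formula, while the bound for an unsatisfiable one is independent of $L$.

**Proposition 2.** *For every $\Gamma$ there is $c_0>0$ such that the following holds for all large $k$. A 3-CNF formula of size $m$ can be mapped in time $m^{O(k)}$ to an instance of (2) over $\Gamma$ with $\nu\ge b\|K\|$. Suppose an $(\alpha,D)$-approximation satisfies, on these instances,*

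$$D/\alpha\le c_0k\ \text{ (Case I)},\qquad D/\alpha\le c_0k^2\ \text{ (Case II)},\qquad D/\alpha\le2^{c_0k}\ \text{ (Case III)}.$$

*Then satisfiability can be decided in randomized time $m^{O(k)}$. If $\Gamma$ consists of the pairwise Potts potential, the MRF is a path with equal weights and no unaries.*

Theorem 1 uses polylogarithmic $k$. Under the randomized exponential time hypothesis, one can take $k=\lceil\sqrt m\rceil$. The three excluded ratios then become $c\log n/\log\log n$, $c(\log n/\log\log n)^2$ and $n^{c/\log\log n}$, for some $c>0$.

**Discussion of the assumptions.** The kernel is part of the input, and our hard instances have growing feature dimension. The normalization $\min\phi=0$ also matters, since adding a constant to $E$ weakens Definition 1.

The squared loss needs no condition on $\nu$ or $K$. For the other two losses, the factor $\theta$ cannot be replaced by a constant.

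**Proposition 3.** *Consider the hinge or logistic loss, pairwise Potts energies, $\nu=1$ and unrestricted kernels. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(n^{\varepsilon-1},D)$-approximation for any fixed $\varepsilon\in(0,1)$ and any $D$.*

## 4. Conclusion

We classified the approximability of binary transductive inference by the ground states of the prior, for the squared loss and for strongly regularized hinge and logistic losses. Separable priors cost a logarithm and Potts-like priors a squared logarithm. Under a standard complexity assumption, both exponents are optimal and all other priors cost an almost polynomial factor. The lower bounds apply to every polynomial-time method, including any polynomial-time implementation of discrete-continuous ADMM. The classification for more than two labels remains open.

## A. Theoretical Results

We use three published results without proof.

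- **PCP theorem [3].** There are $\gamma>0$ and a polynomial-time map from 3-CNF formulas to formulas with three distinct variables per clause. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\gamma$ of the output clauses.
- **Parallel repetition ([21], in the form of [9, Cor. 1.2]).** If a projection game has value at most $1-\delta$, its $j$-fold repetition has value at most $(1-\delta^2/16)^j$.
- **Grothendieck problem [7, Thm. 1.3].** It is NP-hard to approximate $\max_y y^\top Ky$, for $K\succeq0$, within any constant factor greater than $2/\pi$.

We also use the following *decision rule*. Suppose a reduction supplies numbers $t_0$ and $\lambda>0$ such that:

- all values are at most $t_0+B\lambda$;
- on no-instances, all values are at most $t_0$;
- on yes-instances, the algorithm's expected value is at least $t_0+\lambda$.

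On a yes-instance, the output then exceeds $t_0+\lambda/2$ with probability at least $1/(2B)$. Hence $O(B)$ runs decide the instance. We always take $\eta$ small compared with $\lambda$.

### A.1. Proof of Lemma 1

By the upper bound in (3), the value of $(y,w)$ is at least

$$a\langle y,Xw\rangle-b\|Xw\|^2-\nu\|w\|^2-E(y),$$

with equality for the squared loss. This expression is maximized at $w_y$, where it equals $y^\top Hy-E(y)$. So $G(y)\ge y^\top Hy$, with equality for the squared loss.

The lower bound in (3) gives

$$G(y)\le\max_w\big[a\langle y,Xw\rangle-\nu\|w\|^2\big]=\frac{a^2}{4\nu}y^\top Ky.$$

The remaining claims follow from $H\succeq\frac{a^2}{4(\nu+b\|K\|)}K$. ∎

### A.2. Proof of Lemma 2

Multiplication by $y_0$ affects neither claim.

**Part 1.** Fix the clustering and $z\in\mathbb R^{n+1}$. Let $\mathbf A_0=\sum_iz_i\mathbf v_{c_0(+i)}$. For $k\ge1$, pick one cell from each opposite pair, which gives at most $n+1$ cells. Let $z_c$ be the sum of the $z_i$ with $+i$ in cell $c$, minus the sum of those with $+i$ in cell $-c$. Define

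$$\mathbf A_k=\sum_cz_c\mathbf u_c,\qquad B_k=\sum_cz_c^2,\qquad q_k=\big(\|\mathbf A_k\|^2+\tfrac12\Delta_kB_k\big)^{1/2} .$$

Telescoping gives $\sum_iz_i\mathbf v_i=\sum_{k\ge0}\mathbf A_k$. Orthogonality of the $\mathbf e_c$ gives $\|\sum_iz_i\hat{\mathbf v}^k_{+i}\|^2\ge q_k^2/\Delta_k$.

Hyperplane rounding of unit vectors with Gram matrix $Z$ has second moment matrix $\frac2\pi\arcsin[Z]$, taken entrywise. This dominates $\frac2\pi Z$ by the Schur product theorem [20]. Averaging over the level yields

$$\mathbb E\langle z,y\rangle^2\ge\frac2\pi\Big[(1-\varepsilon)\|\mathbf A_0\|^2+\frac\Lambda\varepsilon\sum_{k\ge1}q_k^2\Big]. \tag{7}$$

We next show that distant levels barely interact. For any four literals, the triangle inequality gives

$$|\langle\mathbf v_p-\mathbf v_{p'},\mathbf v_q-\mathbf v_{q'}\rangle|=2\,|d(p,q')-d(p,q)+d(p',q)-d(p',q')|\le\|\mathbf v_q-\mathbf v_{q'}\|^2 .$$

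For $1\le k<l$, it follows that

$$|\langle\mathbf A_k,\mathbf A_l\rangle|\le\tfrac12\Delta_l(n+1)\sqrt{B_kB_l}\le(n+1)2^{-(l-k)/2}q_kq_l .$$

We also have $|\langle\mathbf A_k,\mathbf A_l\rangle|\le q_kq_l$, and

$$\sum_{j\in\mathbb Z}\min\{1,(n+1)2^{-|j|/2}\}\le\Lambda.$$

Using $2q_kq_l\le q_k^2+q_l^2$, we get $\|\sum_{k\ge1}\mathbf A_k\|^2\le\Lambda\sum_{k\ge1}q_k^2$. Therefore

$$z^\top Yz\le(1+\varepsilon)\|\mathbf A_0\|^2+\Big(1+\frac1\varepsilon\Big)\Lambda\sum_{k\ge1}q_k^2 .$$

Comparison with (7) proves Part 1.

**Part 2.** Let $\delta=\operatorname{diam}_d(C)$, and let $s_k$ be the probability that $c_k$ is not constant on $C$. The probability to be bounded is at most

$$s_0+\sum_{k\ge1}\varepsilon2^{-k}(s_k+s_{k-1})\le\frac2{R_0}\sum_{k\ge0}R_ks_k .$$

We estimate the sum as in [10]. Let $\delta_j$ be the distance from $\{+j,-j\}$ to $C$. Call $j$ *decisive* at level $k$ if it is the first vertex with $\delta_j\le r_k$. If the decisive vertex has $\delta_j+\delta\le r_k$, then $c_k$ is constant on $C$. So a split requires $r_k\in[\delta_j,\delta_j+\delta)$.

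The radius $r_k$ is uniform on $(R_k/2,R_k]$, and these intervals are disjoint. Hence, for every $j$,

$$\sum_kR_k\Pr\big[r_k\in[\delta_j,\delta_j+\delta)\big]\le2\delta .$$

If $C$ contains a literal of the anchor, only the anchor can be decisive. Otherwise, sort the vertices $1,\dots,n$ by $\delta_j$. Given $\rho$, the $t$-th of them is decisive with probability at most $1/t$, and the anchor with probability at most one. In both cases $\sum_kR_ks_k\le2h_C\delta$. Finally, $4h_C/R_0=D_C$. ∎

### A.3. Proof of Proposition 1

By Lemmas 1 and 2 and $H\succeq0$, the expected value is at least the objective of (6) at the computed $Y$. At the feasible point $yy^\top$, the diameter of $C$ is the indicator in (5). So the optimum of (6) is at least $\alpha_0\theta\,G(y)-(\max_CD_C)E(y)$ for every $y$. Unary energies have $h_C=1$ throughout. ∎

### A.4. Proof of Lemma 3

A Potts-like relation that is not separable satisfies $y_i=\pm y_j$ for two distinct nonconstant coordinates. Projecting onto them proves the first claim.

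For the second, take a minor $R$ of least arity $r$ that is not Potts-like. Then $r\ge2$. If $r=2$, the relation has three elements, so let $r\ge3$.

The relation $R$ satisfies no equation $y_i=\pm1$ or $y_i=\pm y_j$ with $i\ne j$. Otherwise it would be defined by that equation and its Potts-like projection forgetting $i$. Each projection forgetting one coordinate is thus Potts-like with no equation, so it is a full cube. Consequently, no two points outside $R$ are adjacent in the cube.

Pick $z\notin R$ and a facet through $z$. The section of $R$ in this facet is a nonempty proper Potts-like relation, so it covers at most half of the facet. The rest of the facet is an independent set with at least half of the points. It must be the parity class of $z$, and the section is the other class.

A parity class is Potts-like only on at most two coordinates, so $r=3$. The three facets through $z$ now show that the complement of $R$ contains the parity class of $z$. Being independent, it equals that class. ∎

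### A.5. Proof of Lemma 4

**The game.** Apply the PCP theorem. The first player receives a uniform $J$-tuple $u$ of clauses. An answer $\psi\in[7]^J$ specifies a satisfying assignment for each clause separately.

With probability $\frac12$, the second player receives $v=u$ and must give the same answer. Otherwise, we choose a uniform position and a uniform variable of the clause there. The question $v$ is $u$ with that clause replaced by the variable, and the answer must be the corresponding restriction of $\psi$. Write $\pi_{uv}$ for the projection in either case.

Suppose the formula is unsatisfiable. Conditioning on the position and the other clauses shows that the game has value at most $1-\gamma/6$. Its $j$-fold repetition therefore has value at most $s^{2j}$, where

$$s=(1-\gamma^2/576)^{1/2}$$

does not depend on $J$. In the repeated game, draw $v$ and then $u,u'$ independently given $v$. Every strategy $\psi(\cdot)$ satisfies

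$$\Pr\big[\pi_{uv}\psi(u)=\pi_{u'v}\psi(u')\big]\le s^{2j}, \tag{8}$$

because the second player could sample $u'$ and answer accordingly.

**The operators.** Return to the single game. Give vector-valued functions of $u$ and of $v$ the norms $\mathbb E_u\|\chi(u)\|_2^2$ and $\mathbb E_v\|h(v)\|_2^2$ (squared). Let $\Pi_{uv}e_\psi=e_{\pi_{uv}\psi}$, and define

$$(T\chi)(v)=\mathbb E_{u|v}\,\Pi_{uv}\chi(u),\qquad Z_u=\mathbb E_{v|u}\,\Pi_{uv}^\top\Pi_{uv}.$$

Fibers of $\pi_{uv}$ have at most four elements, so $\|T\|\le2$. The event $v=u$ gives $Z_u\succeq\frac12I$.

The diagonal of $Z_u$ is one. An off-diagonal entry vanishes unless the two answers differ in exactly one position, and then it is at most $1/(2J)$. Each column of $Z_u-I$ thus has norm at most $\sqrt{6J}/(2J)$. Hence each column of

$$\Theta_u:=Z_u^{-1}-I=-Z_u^{-1}(Z_u-I)$$

has norm at most $\zeta:=\sqrt{6/J}$. Fix $J$ so that $\tau:=s+2\zeta<1$.

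Let $Z$ and $\Theta$ act by these matrices at each $u$, and put $A=Z^{-1}T^*$. Let $U$ be the set of first questions of the $k$-fold game. Let $W$ consist of the functions $h$ of the second question, with

$$f_u(h)=(A^{\otimes k}h)(u),\qquad\|h\|_W^2=\|h\|^2+\|A^{\otimes k}h\|^2 .$$

Claim 1, rationality and the size bound are immediate.

**Claim 2.** A satisfying assignment gives consistent answers $\psi(u)$ and $\psi(v)$. For $h(v)=e_{\psi(v)}$ we have $(T^*h)(u)=Z_ue_{\psi(u)}$, so $(Ah)(u)=e_{\psi(u)}$. Take $w=h^{\otimes k}$.

**Claim 3.** Given $h$, choose $\chi(u)=\pm e_{\psi_1(u)}\otimes\dots\otimes e_{\psi_k(u)}$ so that $\langle\chi(u),f_u(h)\rangle=\|f_u(h)\|_\infty$. Then

$$\mathbb E_u\|f_u(h)\|_\infty=\big\langle T^{\otimes k}(I+\Theta)^{\otimes k}\chi,\,h\big\rangle\le\|h\|\sum_{S\subseteq[k]}\|T^{\otimes k}\chi_S\| ,$$

where $\chi_S$ is obtained by applying $\Theta$ in the coordinates of $S$. Up to the order of the factors,

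$$\chi_S(u)=z(u)\otimes\bigotimes_{i\notin S}e_{\psi_i(u)},\qquad\|z(u)\|_2\le\zeta^{|S|}.$$

First apply $T$ only outside $S$. The squared norm of the result is

$$\mathbb E\Big[\langle z(u),z(u')\rangle\,[\![\text{the projected answers agree outside }S]\!]\Big].$$

Here $u$ and $u'$ coincide on $S$, and outside $S$ they are independent given the second question. Conditioning on the questions in $S$ and using (8) bounds this by $\zeta^{2|S|}s^{2(k-|S|)}$.

Applying $T$ in the remaining coordinates multiplies the norm by at most $2^{|S|}$. The sum over $S$ is therefore at most $\sum_S(2\zeta)^{|S|}s^{k-|S|}=\tau^k$. Since $\|h\|\le\|h\|_W$, the claim follows. ∎

### A.6. Proof of Lemma 5

**Part 1.** Call a sample a *hit* if $\iota$ is the nonzero coordinate of $f_u(w)$. Let $\mathcal P_t$ contain the pieces with exactly one hit, where this hit lies at site $t$ and has $\sigma=1$.

By pairwise independence and a union bound, a given sample is such a hit with probability at least $\frac1{2N}(1-\frac12)$. There are $N/(2M)$ samples at site $t$, and these events are disjoint. So $|\mathcal P_t|\ge P/(8M)$.

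**Part 2.** Write $f=f_u(w)$. An interval $I$ at level $j$ holds $2^{-j}N/2$ samples. Four-wise independence gives

$$\mathbb E_\omega\,\xi_{u,\omega}(I)^4\le\tfrac34\,4^{-j}\|f\|_2^4+\tfrac12\,2^{-j}\|f\|_4^4\le4^{-j}\kappa_u^4,$$

where $\kappa_u=\|f\|_2+M^{1/4}(\|f\|_2\|f\|_\infty)^{1/2}$.

Let $\mu_u=\mathbb E_\omega\mu_{u,\omega}$. By Hölder's inequality over $(\omega,I)$, the selected intervals at level $j$ contribute on average at most

$$\kappa_u\,2^{-j/4}\min(2^j,\mu_u)^{3/4}.$$

Summing separately over $2^j\le\mu_u$ and $2^j>\mu_u$ gives at most

$$\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}\Big)\kappa_u\sqrt{\mu_u}\le10\,\kappa_u\sqrt{\mu_u}.$$

Finally, Cauchy–Schwarz, Lemma 4 and $\mu_u\le M$ yield

$$\mathbb E_u\,\kappa_u\sqrt{\mu_u}\le\sqrt\mu+M^{3/4}\tau^{k/2}\le\sqrt\mu+1.\qquad∎$$

### A.7. Proof of Proposition 2

Any minor of the ground states of $\phi\in\Gamma$ can be used as a constraint. We add auxiliary vertices with zero features and put unaries on the fixed coordinates. After scaling and minimizing over these vertices, the cost is zero on the minor and lies in $[1,c_\Gamma]$ elsewhere, for a constant $c_\Gamma$. The gain is unchanged.

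In Cases I and II, we specify each feature by its *score* $\langle w,x_i\rangle$, a rational linear function on $W$. This determines a rational kernel. Put

$$\Phi(y)=\frac{y^\top Ky}{P^2}=\max_{\|w\|\le1}\frac{\langle y,Xw\rangle^2}{P^2}.$$

**Case I.** Take one vertex for each triple $(u,\omega,I)$, with score $\frac12\xi_{u,\omega}(I)$. Let $P\mu(y)$ be the number of labels $+1$, which is a unary energy. The scores sum to zero over $\omega$. Hence $\langle y,Xw\rangle$ is the sum of $\xi_{u,\omega}(I)$ over the vertices labeled $+1$.

For an unsatisfiable formula, Lemma 5 gives

$$\Phi(y)\le200\,(\mu(y)+1)\quad\text{for all }y. \tag{9}$$

For a satisfiable formula, let $y^*$ label $(u,\omega,I)$ by $+1$ exactly when $(u,\omega)\in\mathcal P_t$ for some $t\in I$. Then $\mu(y^*)\le L$ and $\langle y^*,Xw\rangle\ge PL/8$.

**Case II.** Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Each piece receives a path on the sites $1,\dots,M$, where site $t$ has score

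$$\sum_I\xi_{u,\omega}(I)\,\frac{h_I(t)}{|I|}.$$

Concatenate all paths, and let $P\mu(y)$ be the number of label changes.

A piece contributes $\sum_I\xi_{u,\omega}(I)\hat y(I)$ to $\langle y,Xw\rangle$, where $\hat y(I)=\langle y,h_I\rangle/|I|\in[-1,1]$. This coefficient vanishes unless the label changes inside $I$. On each level, the number of such intervals is at most the number of changes in the piece. So (9) again holds for an unsatisfiable formula.

For a satisfiable formula, let $y^*$ be $+1$ up to site $t$ and $-1$ afterwards on each piece in $\mathcal P_t$. On all other pieces let $y^*=+1$. Then $\mu(y^*)\le2$. If $t$ is the $i$-th site of $I$, then

$$\hat y^*(I)=\frac{2\min(i,|I|-i)}{|I|},$$

and these numbers sum to $|I|/2$ over $i$. Therefore $\langle y^*,Xw\rangle\ge\frac P{8M}\cdot\frac{LM}2=\frac{PL}{16}$.

**The gap in Cases I and II.** Since $\|w\|^2=2$, both constructions give $\Phi(y^*)\ge L^2/512$. Set

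$$\nu=1+b\operatorname{tr}K,\qquad c=\frac{a^2P^2}{4\nu},\qquad\lambda=200c,\qquad E=\lambda\mu .$$

By (4), $c\Phi/2\le G\le c\Phi$. In Case II, Lemma 3 lets us implement each edge over $\Gamma$, using two disequalities in series if necessary. This does not decrease any energy, and it increases that of $y^*$ by at most a constant factor.

For an unsatisfiable formula, all values are at most $\lambda$ by (9). For a satisfiable one, $G(y^*)=\Omega(\lambda L^2)$, while $E(y^*)$ is at most $\lambda L$ in Case I and $O(\lambda)$ in Case II. Recall that $L=\Theta(k)$ and $D\ge1$. For small $c_0$, the expected value is therefore at least $2\lambda$.

For any formula, $\mathbb E_\omega|\xi_{u,\omega}(I)|\le2^{-j/2}\|f_u(w)\|_2$ at level $j$. Hence $\Phi\le(\sum_{j<L}2^{j/2})^2\le6M$, and the decision rule applies with $t_0=\lambda$ and $B=M$.

**Case III, three-element minor.** We use the $k$-fold game of Sec. A.5 directly, with answers numbered $1,\dots,7^{Jk}$.

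If the missing pair is $(\sigma,\sigma)$, take vertices $(u,\psi)$ and impose the relation on all pairs with the same $u$. Add a vertex $0$ constrained to $y_0=1$, and put

$$\chi_y(u)_\psi=\tfrac12(y_0+\sigma y_{u,\psi}).$$

Otherwise the relation is an ordering. Impose $y_{u,0}\ge y_{u,1}\ge\dots\ge y_{u,7^{Jk}}$, and put

$$\chi_y(u)_\psi=\tfrac12(y_{u,\psi-1}-y_{u,\psi}).$$

In both cases $\chi_y$ is linear in $y$. For feasible $y$, each $\chi_y(u)$ is zero or a standard basis vector, and every choice of basis vectors occurs.

Define $K$ by $y^\top Ky=\|T^{\otimes k}\chi_y\|^2$. Take $\nu=1+b\operatorname{tr}K$ and $c=a^2/(4\nu)$. Give every constraint a weight above $n\ell(0)$, so that infeasible labelings have negative value.

All values are then at most $c$. For an unsatisfiable formula they are at most $cs^{2k}$, by (8). For a satisfiable formula, some $y^*$ has $E(y^*)=0$ and $G(y^*)\ge c/2$. If $\alpha\ge6s^{2k}$, the decision rule applies with $t_0=\lambda=cs^{2k}$ and $B=s^{-2k}$.

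**Case III, parity minor.** Following [1], take $K=0$ and one bit for each question and answer of the $k$-fold game. For all $u$, all $v$ that can occur with $u$, and all answers $\psi'$ to $v$, impose modulo two

$$\sum_\psi z_{u,\psi}=1,\qquad\sum_{\psi:\,\pi_{uv}\psi=\psi'}z_{u,\psi}=z_{v,\psi'}.$$

Fixing one coordinate of a ternary parity gives a disequality, so both parities are available. Longer equations split into ternary ones with auxiliary bits. Give each constraint weight $s^{-2k}$, and add the unary energy $\mathbb E_u\,n_u$, where $n_u=|\{\psi:z_{u,\psi}=1\}|$.

A satisfiable formula admits energy one. Conversely, given a solution of the equations, each $v$ has an answer with $z_{v,\psi'}=1$. Let the second player give such an answer, and let the first choose uniformly among the $\psi$ with $z_{u,\psi}=1$. They win with probability at least $\mathbb E_u[1/n_u]\ge1/\mathbb E_u n_u$.

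So for an unsatisfiable formula, every labeling has energy at least $s^{-2k}$. If $D\le s^{-2k}/4$, the decision rule applies with $t_0=-s^{-2k}$, $\lambda=s^{-2k}/2$ and $B=2$. ∎

### A.8. Proof of Theorem 1

**Upper bounds.** Replace each Potts-like $\phi$ by $\max\phi$ times the number of its defining equations that are violated. This gives a signed Potts energy $E'$ with $E\le E'\le O_\Gamma(1)\,E$. In Case I it is unary. Apply Proposition 1 to $E'$, with $\varepsilon/2$ in place of $\varepsilon$.

**Lower bounds.** Apply Proposition 2 with $k=\lceil(\log m)^{3/\varepsilon}\rceil$. The running time is quasi-polynomial, and $\log n=O(k^{1+\varepsilon/3})$. Hence $(\log n)^{1-\varepsilon}=o(k)$ and $(\log n)^{2-\varepsilon}=o(k^2)$, which gives the last column of the table.

**The constant.** Take $E=0$ and let $\nu$ be a sufficiently large constant multiple of $\operatorname{tr}K$. By (4), a constant $\alpha>2/\pi$ would approximate $\max_y y^\top Ky$ within a factor greater than $2/\pi$ in expectation. Repetition and [7] would then give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

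### A.9. Proof of Proposition 3

The argument is in the spirit of Flaxman's hardness result for co-training, reported in [5]. We reduce from Partition: given $z\in\mathbb N^m$, is there $\sigma\in\{\pm1\}^m$ with $\langle z,\sigma\rangle=0$?

Write $w=(w_0,\bar w)\in\mathbb R^{1+m}$. Let $N=m^{\lceil2/\varepsilon\rceil}$ and $Q=N(1+\|z\|_1)$. Take $N$ isolated vertices with score $w_0$. Add $2m+1$ pairs of vertices, each joined by a Potts edge of weight above $n\ell(0)$. Their scores are $Q$ times

$$(w_i-w_0,\ w_i+w_0),\qquad(w_0-w_i,\ w_0+w_i),\qquad(\langle z,\bar w\rangle,\ -\langle z,\bar w\rangle),$$

for $i=1,\dots,m$.

If $\sigma$ is a solution, take $w=(1,\sigma)$. Every pair can be labeled consistently with nonnegative margins. This gives $E=0$ and $G\ge N(\ell(0)-\ell(1))-m-1=\Omega(N)$.

Suppose there is no solution, and consider any $w$ and any labeling that cuts no pair. Let $V$ be the largest of $|\langle z,\bar w\rangle|$ and the numbers $\big||w_i|-|w_0|\big|$. Some paired vertex has margin at most $-QV$. Choose signs with $w_i=\sigma_i|w_i|$. Then

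$$|w_0|\le|w_0|\,|\langle z,\sigma\rangle|\le(1+\|z\|_1)V .$$

By (3), that vertex contributes at most $-aQV\le-aN|w_0|$ to the value. The isolated vertices contribute at most $aN|w_0|$, and each remaining vertex at most $\ell(0)\le1$. Labelings that cut a pair have negative value, so all values are at most $4m+2$.

Since $n^{\varepsilon-1}N=\Omega(m^2)$, the decision rule applies for large $m$ with $t_0=4m+2$, $\lambda=1$ and $B=n$. ∎

## References

[1] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[2] S. Arora, J. R. Lee, A. Naor. Euclidean distortion and the sparsest cut. *JAMS*, 2008.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[4] F. Bach, Z. Harchaoui. DIFFRAC: a discriminative and flexible framework for clustering. *NIPS*, 2007.

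[5] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. *JACM*, 2010.

[6] A. Bhaskara, M. Charikar, R. Manokaran, A. Vijayaraghavan. On quadratic programming with a ratio objective. arXiv:1101.1710.

[7] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.

[8] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

[9] I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

[10] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

[11] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.

[12] A. Joulin, F. Bach. A convex relaxation for weakly supervised classifiers. *ICML*, 2012.

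[13] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.

[14] S. Khanna, M. Sudan, L. Trevisan, D. P. Williamson. The approximability of constraint satisfaction problems. *SIAM J. Comput.*, 2001.

[15] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

[16] P. Kohli, M. P. Kumar, P. H. S. Torr. P³ & beyond: solving energies with higher order cliques. *CVPR*, 2007.

[17] V. Kolmogorov, R. Zabih. What energy functions can be minimized via graph cuts? *TPAMI*, 2004.

[18] E. Laude, J.-H. Lange, J. Schüpfer, C. Domokos, L. Leal-Taixé, F. R. Schmidt, B. Andres, D. Cremers. Discrete-continuous ADMM for transductive inference in higher-order MRFs. *CVPR*, 2018. arXiv:1705.05020.

[19] D. Lépingle. La variation d'ordre p des semi-martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

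[20] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[21] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, 2011.

[22] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[23] O. Veksler. Star shape prior for graph-cut image segmentation. *ECCV*, 2008.

[24] S. Vicente, V. Kolmogorov, C. Rother. Joint optimization of segmentation and appearance models. *ICCV*, 2009.
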